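# Sharp order 2 + d/2 of the extrapolated Crank–Nicolson finite element method for box-constrained parabolic optimal control problems with generic smooth data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control problem; Parabolic equation; Control constraints; Crank–Nicolson; Richardson extrapolation; Stationary phase

**Abstract.** We study distributed control of the heat equation on a convex polytope in $\mathbb R^d$, $d=2,3$, with bounds $u_a<0<u_b$ and smooth compatible data. The optimal control has kinks in time, and the Crank–Nicolson scheme samples it on a uniform grid of step $k$ that ignores them. We impose a nondegeneracy condition on the switching set and prove that it holds for an open and dense set of desired states. Under this condition the time error of the adjoint state has an expansion: a term of order $k^2$ is followed by an explicit oscillating term of order $k^{2+d/2}$. With linear elements and variational discretization in space, one Richardson step gives the control error $O(h^2+k^{2+d/2})$ at the sampling times. For $d=3$ the norm has a weight at $t=0$, and the unweighted error is $O(h^2+k^3)$. Gauss methods with at least three stages satisfy the same bounds without extrapolation. For a residual set of desired states, the order $2+d/2$ is exact whenever the constraints are active.

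## 1. Introduction

Bounds on the control occur in most models of heating, cooling and diffusion processes. The optimality system of such a model couples all time levels, so schemes that need few time steps are valuable. The bounds are the main obstacle to such schemes, because the optimal control has a kink whenever it reaches or leaves one of them.

Without active constraints, Crank–Nicolson schemes were analysed in [1] and Runge–Kutta methods of higher order in [5,9]. For ordinary differential equations with control constraints, Dontchev, Hager and Veliov [3] proved second order convergence. A scheme that samples the control at fixed times is not expected to do better. For example, the midpoint rule with step $k$ integrates $(t-\tau)_+$ with the error $-\frac12\operatorname{dist}(\tau,k\mathbb Z)^2$. This has size $k^2$ but no expansion in powers of $k$, so extrapolation does not remove it.

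For parabolic problems with control constraints, first order estimates in time were given in [14]. Second order was obtained for Petrov–Galerkin Crank–Nicolson schemes by Meidner and Vexler [15] and by von Daniels, Hinze and Vierling [2]. Springer and Vexler [17] reached almost third order by combining post-processing with variational discretization [11] in time, which integrates the kinks exactly. These three papers concentrate on controls that depend on time only. Zhang, Zhao and Hou [19] considered the standard Crank–Nicolson scheme with controls distributed in space and time. They stated an $O(h^2+k^2)$ estimate under the assumption that the state and the adjoint state lie in $H^3(0,T;L^2(\Omega))\cap H^2(0,T;H^2(\Omega))$. For problem (1.1)–(1.2) below with smooth $f$, this forces $u\in H^2(0,T;L^2(\Omega))$ and so excludes kinks in time.

In this paper we determine the leading error terms of the scheme of [19] when kinks are present. For a distributed control the switching time varies with $x$. The quadrature errors therefore oscillate in space, and the heat equation averages them. The averaging is weakest at the points $(x_j,\tau_j)$ where the active set changes its topology. For smooth compatible data and a nondegenerate switching set (Assumptions 2.1 and 2.2), we prove that the time-discrete adjoint state satisfies
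$$P_k=p+k^2q+k^{2+d/2}\sum_j\Theta_j(\tau_j/k)\,g_j+o(k^{2+d/2}),$$
with explicit periodic functions $\Theta_j$, in the norm $|||\cdot|||_*$ of (2.9). Two runs of the unchanged scheme thus give order $3$ in two dimensions and order $7/2$ in three, without locating any kink. We also prove that Assumption 2.2 is generic, and that these orders are generically exact when the constraints are active. We know of no earlier estimate of order above two for this problem with the control sampled on a uniform grid.

Two ideas come from other fields. Integration in a transversal variable smooths a kink, and this smoothing fails at critical points; both facts are known in high-dimensional quadrature [6,7]. The combination of Poisson summation with stationary phase is the classical method for lattice point problems [10,18].

The problem is
$$\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{L^2(Q)}^2\tag{1.1}$$
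subject to
$$y_t-\Delta y=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0.\tag{1.2}$$
Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a convex polygon or polyhedron, $Q=\Omega\times(0,T)$, $\alpha>0$, and $U_{ad}=\{u\in L^2(Q):u_a\le u\le u_b\}$ with constants $u_a<0<u_b$.

Section 2 contains the assumptions, the regularity of the solution and the scheme. Section 3 proves the expansion and the error estimates. Section 4 proves sharpness and genericity.

## 2. Optimal control problem

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\nabla$ for the spatial gradient. Throughout,
$$\sigma=2+d/2.$$
Constants may depend on the data and the solution, but not on $h$ or $k$.

Let $A=-\Delta$ with $D(A)=H^2(\Omega)\cap H_0^1(\Omega)$, and let $X$ be the dual of $D(A^{5/4})$. We have $D(A^{5/4})\subset H^2\cap H^{5/2}_{loc}\subset C(\bar\Omega)\cap W^{2,3}_{loc}$. Hence $X$ contains, with continuous embedding, the finite measures and the derivatives of order at most two of $L^{3/2}$ functions supported in a fixed compact subset of $\Omega$.

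For $v$ defined on $(0,T)$, $v^\circ$ is its extension by zero to $\mathbb R$. For $v$ defined on $\mathbb R$, we put
$$\hat v(\omega)=\int_{\mathbb R}v(t)e^{-i\omega t}dt,\qquad [v]_\varepsilon=v(\cdot+\varepsilon)-v,\qquad(\mathsf Ov)(t)=v(t)-v(2T-t)\quad(0<t<T).$$
We also write $\langle\omega\rangle=1+|\omega|$, and $\mathcal Y$ for the Fréchet space $\bigcap_mC^m([0,T];D(A^m))$.

**Assumption 2.1.** $f,y_d\in\mathcal Y$ and $y_0\in\bigcap_mD(A^m)$.

This holds, for example, for smooth data that vanish near $\partial\Omega$. The state $y^0$ and the adjoint state $p^0$ of the zero control then belong to $\mathcal Y$.

Let $Sv$ solve $y_t+Ay=v$, $y(0)=0$, and put $K=S^*S$. The optimal control $u$ and its adjoint state $p$ are characterized by
$$u=\Phi(p),\qquad p=p^0+Ku,\qquad\Phi(r)=\max\{u_a,\min\{u_b,-r/\alpha\}\}.\tag{2.1}$$
Let $G=(-\partial_t^2+A^2)^{-1}$ on the whole time axis. It is the convolution with $\frac12A^{-1}e^{-|t|A}$, and
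$$Kv=\mathsf OGv^\circ.\tag{2.2}$$
To see this, let $Y$ and $W$ be the decaying solutions of $Y_t+AY=\tilde v=-W_t+AW$, where $\tilde v=v^\circ-v^\circ(2T-\cdot)$. Then $P=G\tilde v=\frac12A^{-1}(Y+W)$ solves $-P_t+AP=Y$. Moreover $Y=Sv$ on $(0,T)$, and $W(t)=-Y(2T-t)$ gives $P(T)=0$.

On an eigenspace of $A$ with eigenvalue $\lambda$, and for $v=t_+^l$ with $0\le l\le3$, we have
$$Gv(t)=\mathbb 1_{t>0}\,(\lambda^{-2}v+\lambda^{-4}v'')+a_l^\pm\lambda^{-2-l}e^{-\lambda|t|}\qquad(\pm t>0),\tag{2.3}$$
with absolute constants $a_l^\pm$.

**Lemma 2.1.**

(i) For $1<r<\infty$ and $i+j\le2$, the operator $\partial_t^jA^iG$ is bounded on $L^r(\Omega\times\mathbb R)$.

(ii) For $j\ge0$, the operators $t^jA^je^{-tA}$, $t>0$, are uniformly bounded on $L^\infty(\Omega)$.

(iii) For large $r$ and $v\in L^r(Q)$, we have $Kv,\partial_tKv\in C(\bar Q)$ and $Kv,\nabla Kv\in C^1(\Omega\times[0,T])$, with continuous dependence on $v$. Also $K$ is bounded from $L^2(Q)$ to $C([0,T];D(A^{3/2}))$, and $D(A^{3/2})\subset C(\bar\Omega)\cap C^1(\Omega)$.

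**Proof.** Part (i) is maximal $L^r$ regularity [13], applied to both factors of $G=(\partial_t+A)^{-1}(-\partial_t+A)^{-1}$. Part (ii) follows from the Gaussian heat kernel bounds [16].

If $a,a_t,Aa\in L^r(Q)$ with $r$ large, the trace theorem and interior elliptic estimates give $a\in C([0,T];H^{7/4}(\Omega)\cap C^1_{loc}(\Omega))\subset C(\bar Q)$. We apply this to $Kv$, $\partial_tKv$ and $AKv$, and use interior Schauder estimates for $\nabla^2Kv$. The bound on $L^2(Q)$ follows from the kernel of $G$ and the Cauchy–Schwarz inequality on each eigenspace. $\square$

**Lemma 2.2.** Let $\mathsf K\ge0$ be a bounded self-adjoint operator on an $L^2$ space, and let $D$ be multiplication by a function with values in $[0,1/\alpha]$. Then $\|(I+\mathsf KD)^{-1}\|\le1+\|\mathsf K\|/\alpha$. In particular, solutions of $p=\rho+\mathsf K\Phi(p)$ depend on $\rho$ with this Lipschitz constant.

**Proof.** The inverse is $I-\mathsf KD^{1/2}(I+D^{1/2}\mathsf KD^{1/2})^{-1}D^{1/2}$. Moreover $\Phi(p_1)-\Phi(p_2)=-D(p_1-p_2)$ for some such $D$. $\square$

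The *switching set* is
$$\Sigma=\{(x,t)\in\bar Q:p(x,t)\in\mathcal C\},\qquad\mathcal C=\{-\alpha u_a,-\alpha u_b\}.$$
Since $0\notin\mathcal C$, it is a compact subset of $\Omega\times[0,T)$. A point of $\Sigma$ with $\nabla p=0$ is called *critical*.

**Assumption 2.2.** At every critical point, $t>0$, $p_t\ne0$ and $\det\nabla^2p\ne0$.

Theorem 4.2 shows that this holds for an open and dense set of desired states. Both assumptions are in force until that theorem. The constraints may be active at $t=0$.

The critical points are isolated, hence finite in number. We denote them by $(x_j,\tau_j)$, $1\le j\le J$. If $\Sigma\ne\emptyset$, then $J\ge1$, because a point of $\Sigma$ with largest $t$ is critical by the implicit function theorem. Evaluating at $(x_j,\tau_j)$, we define
$$\kappa_j=\frac{\operatorname{sgn}(p)\,|p_t|^{1+d/2}}{\alpha\,|\det\nabla^2p|^{1/2}},\qquad\nu_j=\text{signature of }-\nabla^2p/p_t,$$
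where the signature is the number of positive minus the number of negative eigenvalues. We put
$$\Theta_j(\vartheta)=-\frac{\kappa_j}{2\pi^2}\sum_{m=1}^\infty\frac{\beta_m}{m^\sigma}\cos\Big(2\pi m\vartheta+\frac{\pi\nu_j}4\Big),\qquad\beta_m=(-1)^m.\tag{2.4}$$
Let $\chi=\Phi'(p)$, and let $\delta_j$ be the Dirac measure at $(x_j,\tau_j)$. By Lemma 2.2 there is a unique $g_j\in C([0,T];L^2(\Omega))$ with
$$g_j=K\delta_j+K(\chi g_j),\qquad K\delta_j:=\tfrac12\big(e^{-|t-\tau_j|A}-e^{-(2T-t-\tau_j)A}\big)A^{-1}\delta_{x_j}.\tag{2.5}$$

**Lemma 2.3.** For $0<\varepsilon<1/2$ and all $t\in[0,T]$,
$$|\{x\in\Omega:\operatorname{dist}(p(x,t),\mathcal C)\le\varepsilon\}|\le C\varepsilon|\log\varepsilon|.$$

**Proof.** It suffices to argue locally near $\Sigma$. Where $\nabla p\ne0$ the bound is $C\varepsilon$. Near a critical point, $\nabla p(\cdot,t)$ has a unique zero $x(t)$, and $|\nabla p|\ge c|x-x(t)|$. The shell $\rho\le|x-x(t)|\le2\rho$ is covered by a bounded number of balls, on each of which some directional derivative exceeds $c\rho$. It therefore contributes at most $C\varepsilon\rho^{d-2}$. We sum over dyadic $\rho\ge\sqrt\varepsilon$ and add the volume $C\varepsilon^{d/2}$ of the remaining ball. $\square$

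We need two classes of functions on $Q$. Let $\mathcal N$ consist of the functions $a$ with
$$a\in L^1(0,T;L^r(\Omega))\ \text{ for all }r<\infty,\qquad\|[a^\circ]_\varepsilon\|_{L^1(\mathbb R;L^{3/2})}\le C\varepsilon^{3/5}.$$
Taking $\varepsilon=\pi/|\omega|$ gives
$$\|\widehat{a^\circ}(\omega)\|_{L^{3/2}}\le C\langle\omega\rangle^{-3/5}\qquad(a\in\mathcal N).\tag{2.6}$$
The class $\mathcal N$ contains the products of its bounded elements and is preserved by Lipschitz multipliers. It is also preserved by multiplication by $\chi$. Indeed, $p_t$ is bounded, so Lemma 2.3 gives $\|[\chi]_\varepsilon a(t)\|_{L^{3/2}}\le C(\varepsilon|\log\varepsilon|)^{19/30}\|a(t)\|_{L^{30}}$.

Let $\mathcal R$ consist of the bounded functions $a$ with $a_t,Aa\in\mathcal N\cap L^r_{loc}(Q)$ for all $r<\infty$. Such a function lies in $\mathcal N\cap C([0,T];L^2)\cap W^{1,r}_{loc}(Q)$. If $\zeta$ is smooth and vanishes near $\partial\Omega$, interior elliptic estimates give $\zeta\nabla a,\zeta\nabla^2a\in\mathcal N$ and $\zeta a\in\mathcal R$. Elements of $\mathcal R$ will arise in two ways.

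**(R1)** Let $\mathcal M$ consist of the functions $a$ that lie in $L^r(\Omega\times\mathbb R)$ for $3/2\le r<\infty$ and satisfy $\|[a]_\varepsilon\|_{L^{3/2}(\Omega\times\mathbb R)}\le C\varepsilon^{3/5}$. If $a,a_t,Aa\in\mathcal M$, then $\mathsf Oa\in\mathcal R$. This follows from Hölder's inequality and the embedding used in Lemma 2.1. The operators of Lemma 2.1(i) preserve $\mathcal M$.

**(R2)** A *layer with amplitude $w$* is a function $(c_1+c_2|t-t_*|A)e^{-|t-t_*|A}w$ with $t_*\in T\mathbb Z$. The constants may differ on the two sides of $t_*$. If $a$ is a layer with amplitude in
$$E=D(A^{3/5})\cap L^\infty(\Omega),$$
then $\mathsf Oa\in\mathcal R$. Indeed, $a$ is bounded, and both $b=a_t$ and $b=Aa$ satisfy
$$\|b\|\le C|t-t_*|^{-2/5},\qquad\|b_t\|\le C|t-t_*|^{-7/5},\qquad\|b\|_{L^\infty}\le C|t-t_*|^{-1}.$$
The first two bounds give the difference estimate in $\mathcal N$. Interpolation of the first and third gives integrability in $L^r$.

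Finally, we put $L=-\frac16\partial_t^4G^2$ and fix the splines
$$e_l(t)=\frac{t_+^l}{l!}+\sum_{i=3}^6c_{li}(t-iT)_+^3,\qquad l=0,1,2,$$
with constants chosen so that $e_l=0$ for $t>6T$. Then $\hat e_l(\omega)=(i\omega)^{-l-1}+O(\omega^{-4})$.

**Lemma 2.4.** We have $u(0)\in E$ and $p,p_t,p_{tt},Ap\in\mathcal R$. For $\psi=u^\circ-e_0u(0)$ we have $\mathsf OL\psi\in\mathcal R$. Consequently $p\in C^{2,\gamma}_{loc}(Q)$ for all $\gamma<1$. After multiplication by $\zeta$ as above, the space-time derivatives of $p$ up to order two are bounded, and those up to order three lie in $\mathcal N$.

**Proof.** The function $u(0)+p(0)/\alpha$ has compact support in $\Omega$ and gradient $(\chi(0)+1/\alpha)\nabla p(0)$. By Lemma 2.3, a spatial shift of length $\varepsilon$ changes this gradient by $O((\varepsilon|\log\varepsilon|)^{1/2})$ in $L^2$. So the function lies in $H^{6/5}$, and hence in $D(A^{3/5})$. Since $p(0)\in D(A)$, we get $u(0)\in E$.

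We have $u(T)=0$ and $u_t=\chi p_t$, so Lemmas 2.1 and 2.3 give $\psi,\psi_t\in\mathcal M$. Let $a$ be one of $G\psi$, $\partial_tG\psi$, $\partial_t^2G\psi$, $AG\psi$, $L\psi$. Then $a$, $a_t$ and $Aa$ are images of $\psi$ or $\psi_t$ under products of the operators of Lemma 2.1(i). Thus $\mathsf Oa\in\mathcal R$ by (R1).

Now $p=p^0+\mathsf OG\psi+\mathsf OG(e_0u(0))$. By (2.3), the last term comes from layers with amplitudes $A^{-2}u(0)$ and $A^{-5}u(0)$. So (R2) applies to it and to its images under $\partial_t$, $\partial_t^2$ and $A$. The remaining claims follow from Lemma 2.1(iii), interior elliptic estimates and the Sobolev embedding of $W^{3,r}_{loc}(Q)$. $\square$

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on a quasi-uniform mesh, with Ritz projection $R_h$. Put $k=T/N$, $t_n=nk$, $d_tv^n=(v^n-v^{n-1})/k$ and $\bar v^n=(v^n+v^{n-1})/2$. The Crank–Nicolson scheme with variational discretization in space seeks $Y_h^n,P_h^n\in V_h$ such that, for all $w_h\in V_h$ and $1\le n\le N$,
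$$(d_tY_h^n,w_h)+(\nabla\bar Y_h^n,\nabla w_h)=(\bar f^n+\Phi(\bar P_h^n),w_h),\qquad Y_h^0=R_hy_0,\tag{2.7}$$
$$-(d_tP_h^n,w_h)+(\nabla\bar P_h^n,\nabla w_h)=(\bar Y_h^n-\bar y_d^n,w_h),\qquad P_h^N=0.\tag{2.8}$$
This is the scheme of [19], with the averaged control as the unknown and with the sign in (2.8) that the backward equation requires. It is the optimality system of a strictly convex problem and has a unique solution. We write $P_{kh}=(\bar P_h^n)_n$, and $P_k$ for the same sequence when $V_h$ is replaced by $H_0^1(\Omega)$.

A function of $t$ is identified with its values at the midpoints $t_{n-1/2}$. We use the norms
$$|||v|||=\Big(k\sum_{n=1}^N\|v^n\|^2\Big)^{1/2},\qquad|||v|||_*=k\sum_{n=1}^N\|v^n\|+\Big(k\sum_{n=1}^Nt_n^{d-2}\|v^n\|^2\Big)^{1/2}.\tag{2.9}$$
They satisfy $k^{\sigma-3}|||v|||\le|||v|||_*\le C|||v|||$, and so are equivalent for $d=2$.

## 3. Error estimates for the optimal control problem

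We first determine the high frequencies of the optimal control in time.

**Lemma 3.1.** Let $\tau$ be of class $C^{2,\gamma}$ near $x_0\in\Omega$ for all $\gamma<1$. Assume that $\nabla\tau(x_0)=0$ and that $H=\nabla^2\tau(x_0)$ is invertible, with signature $\nu$. Let $b$ be supported in a sufficiently small ball about $x_0$.

(i) If $b\in C^{0,\gamma}$ for all $\gamma<1$, then $\|be^{-i\omega\tau}\|_X\le C\langle\omega\rangle^{-3/5}$.

(ii) If $b\in C^{1,\gamma}$ for all $\gamma<1$, then, as $\omega\to\pm\infty$,
$$|\omega|^{d/2}\,b\,e^{-i\omega(\tau-\tau(x_0))}\to(2\pi)^{d/2}|\det H|^{-1/2}e^{\mp i\pi\nu/4}\,b(x_0)\,\delta_{x_0}\quad\text{in }X.$$

**Proof.** We follow the dyadic proof of stationary phase and keep track of the limited smoothness. Let $x_0=0$, $\tau(0)=0$ and $\|\phi\|_{H^2}\le1$. Take a smooth $\varphi$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\rho_0=R|\omega|^{-1/2}$. We split $\int b\phi e^{-i\omega\tau}dx$ by means of
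$$1=\varphi(x/\rho_0)+\sum_{\rho=2\rho_0,4\rho_0,\dots}\big(\varphi(x/\rho)-\varphi(2x/\rho)\big).$$

After the substitution $x=\rho\xi$, the term with index $\rho$ is $\rho^d\int F_\rho e^{-i\omega\rho^2\tau_\rho}d\xi$. Here $\tau_\rho(\xi)=\rho^{-2}\tau(\rho\xi)$ is bounded in $C^{2,\gamma}$, and $|\nabla\tau_\rho|\ge c$ on $\frac12\le|\xi|\le2$. Since $d\le3$, the functions $\phi(\rho\,\cdot)$ are bounded in $H^2$ there. So $F_\rho$ is bounded in $H^\beta$, with $\beta=3/5$ in case (i) and $\beta=7/4$ in case (ii).

On each of a bounded number of patches we take $\tau_\rho$ as a coordinate. The Jacobian is bounded in $C^{1,\gamma}$, so the amplitude stays bounded in $H^\beta$. The Fourier transform of a compactly supported $H^\beta$ function decays with order $\beta$, as one sees from its second differences in $L^1$. Thus the term is at most $C\rho^d(|\omega|\rho^2)^{-\beta}$.

In case (i) we take $R=1$. The terms sum to $O(|\omega|^{-3/5})$, and the central term is $O(|\omega|^{-d/2})$.

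In case (ii) the terms sum to at most $CR^{d-7/2}|\omega|^{-d/2}$. The functions $\phi$ are equicontinuous. So $|\omega|^{d/2}$ times the central term tends, uniformly in $\phi$, to
$$b(0)\phi(0)\int\varphi(\xi/R)e^{\mp i\xi\cdot H\xi/2}d\xi.$$
Letting $R\to\infty$ gives the Fresnel integral and the claim. $\square$

**Theorem 3.1.** For $a\in\mathcal R$ and $w=\chi a$, we have in $X$, as $|\omega|\to\infty$,
$$\widehat{w^\circ}(\omega)=\frac{w(0)-e^{-i\omega T}w(T)}{i\omega}+O(|\omega|^{-8/5}).\tag{3.1}$$
Moreover,
$$\widehat{u^\circ}(\omega)=\sum_{l=0}^2\frac{\partial_t^lu(0)-e^{-i\omega T}\partial_t^lu(T)}{(i\omega)^{l+1}}+\Gamma(\omega)+o(|\omega|^{-\sigma}),\tag{3.2}$$
where
$$\Gamma(\omega)=-\frac{(2\pi)^{d/2}}{|\omega|^\sigma}\sum_j\kappa_je^{-i\omega\tau_j-i\pi\nu_j\operatorname{sgn}(\omega)/4}\,\delta_{x_j}.$$
The traces satisfy $u_t(0)\in L^2$, $u_{tt}(0)\in H^{-1}$, $u(T)=0$, $u_t(T)\in D(A)$ and $u_{tt}(T)\in L^2$.

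**Proof.** We take a finite smooth partition of unity on $\bar Q$ and study $\zeta w$ and $\zeta u_t=\zeta\chi p_t$ for each member $\zeta$. The partition can be chosen so that each member is of one of three types.

*The function $\zeta$ vanishes near $\Sigma$.* Then $\zeta\chi$ is smooth, so $\partial_t(\zeta w)$ and $\partial_t^2(\zeta u_t)$ lie in $\mathcal N$.

*The function $\zeta$ is supported near a point of $\Sigma$, where, say, $\partial_1p\ne0$.* The function $V=p_t/\partial_1p$ is Lipschitz there. For $b\in W^{1,1}$ supported in this neighbourhood,
$$\partial_t(\chi b)=\chi\,\big(b_t-\partial_1(Vb)\big)+\partial_1(\chi Vb).\tag{3.3}$$
This is the chain rule if $\Phi'$ is replaced by a smooth function, and it follows in general by approximation. We apply (3.3) once to $\zeta w$ and twice to $\zeta u_t$. Both $\partial_t(\zeta w)$ and $\partial_t^2(\zeta u_t)$ then take the form $\sum_{i\le2}\partial_1^i(\chi b_i)$ with $b_i\in\mathcal N$. In the second case each $b_i$ is a sum of Lipschitz functions multiplied by one third derivative, or by at most two second derivatives, of $p$, so Lemma 2.4 applies. Formula (3.3) also shows that $\partial_t(\zeta u_t)$ is bounded in $H^{-1}$.

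For these two types we integrate by parts in time and use (2.6). The transforms of $(\zeta w)^\circ$ and $(\zeta u_t)^\circ$ equal their boundary terms up to $O(|\omega|^{-8/5})$ and $O(|\omega|^{-13/5})$ in $X$, respectively.

*The function $\zeta\in C_c^\infty(Q)$ has small support and equals $1$ near $(x_j,\tau_j)$.* There $\Sigma$ is a graph $t=\tau(x)$, with $\tau\in C^{2,\gamma}$, $\nabla\tau(x_j)=0$ and $\nabla^2\tau(x_j)=-\nabla^2p/p_t$. We have
$$\partial_t(\zeta\chi a)=\chi\,\partial_t(\zeta a)+b(x)\,\delta(t-\tau(x)),\qquad b(x)=\alpha^{-1}\big(\operatorname{sgn}(pp_t)\,\zeta a\big)(x,\tau(x)).$$
The first term is in $\mathcal N$, and the transform of the second is $be^{-i\omega\tau}$. Lemma 3.1(i) completes the proof of (3.1).

Now take $a=p_t$. Since $\partial_t(\zeta p_t)\in\mathcal R$ has compact support, (3.1) shows that the transform of the first term is $O(|\omega|^{-8/5})$. Lemma 3.1(ii) applies to the second term, which gives $\Gamma$ after division by $(i\omega)^2$. Since $18/5>\sigma$, we obtain (3.2).

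Near $t=T$ we have $u=-p/\alpha$, so $u_{tt}(T)\in L^2$ and $\alpha u_t(T)=y(T)-y_d(T)$. The latter lies in $D(A)$ because $f+u$ is Lipschitz in time with values in $L^2$. $\square$

We next describe the scheme by Fourier analysis. For a sequence on $\mathbb Z$, let
$$\mathcal F_kv(\omega)=k\sum_nv^ne^{-i\omega t_{n-1/2}},\qquad|\omega|<\pi/k.$$
The forward and backward schemes map a source to the averaged solution with the symbols $(A\pm i\omega_k)^{-1}$, where $\omega_k=\frac2k\tan\frac{\omega k}2$. Let $S_k$ be the forward map on $1\le n\le N$, and let $G_k$ have the symbol $M_k=(\omega_k^2+A^2)^{-1}$. The scheme is symmetric in time, so the proof of (2.2) applies to it. Therefore
$$P_k=P_k^0+K_k\Phi(P_k),\qquad K_kv=S_k^*S_kv=\mathsf OG_kv^\circ,\tag{3.4}$$
where the sequence $P_k^0$ is the averaged discrete adjoint state of the zero control.

With $M=(\omega^2+A^2)^{-1}$ we have
$$\|M(\omega)\|_{X\to L^2}+\|M_k(\omega)\|_{X\to L^2}\le C\langle\omega\rangle^{-3/4}.\tag{3.5}$$
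This bound is square integrable, so Parseval's identity gives
$$|||K_kv|||\le Ck\sum_n\|v^n\|_X.\tag{3.6}$$

**Lemma 3.2.** Let $v\in L^1(\mathbb R;X)$.

(i) If $\|\hat v\|_X\le C\langle\omega\rangle^{-8/5}$, then $G_kv=Gv+O(k^{8/5})$.

(ii) If $\hat v=\Gamma+o(|\omega|^{-\sigma})$ in $X$, then
$$G_kv=Gv+k^2Lv+k^\sigma\sum_j\Theta_j(\tau_j/k)\,G\delta_j+o(k^\sigma).$$

Both hold in the norm $|||\cdot|||$ with the sum taken over $\mathbb Z$, for the continuous representative of $v$.

**Proof.** If $\hat v$ is integrable, Fourier inversion gives the Poisson formula
$$\mathcal F_kv(\omega)=\hat v(\omega)+\sum_{m\ne0}(-1)^m\hat v(\omega+2\pi m/k).\tag{3.7}$$
We call the last sum the aliasing term. On each eigenspace, and for $|\omega|<\pi/k$,
$$|M_k-M|\le Ck^2\omega^2M,\qquad\big|M_k-M+\tfrac16k^2\omega^4M^2\big|\le Ck^4\omega^4M.\tag{3.8}$$
For $|\omega k|\le1$ this follows from $\omega_k^2=\omega^2+\frac16k^2\omega^4+O(k^4\omega^6)$. For $|\omega k|\ge1$ it follows from $M_k\le M\le\omega^{-2}$.

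Let $\beta=8/5$ in case (i) and $\beta=\sigma$ in case (ii). We compare $G_kv$ with $Gv$ in case (i) and with $Gv+k^2Lv$ in case (ii). By (3.5) and (3.8), the terms with $m=0$ differ by $O(k^{\beta+1/4})$ in $L^2(-\pi/k,\pi/k;L^2)$. The aliasing term of the comparison function is $O(k^{\beta+3/4})$ pointwise, hence also $O(k^{\beta+1/4})$ in this norm. What remains is $M_k$ times the aliasing term of $v$. It is bounded by $Ck^\beta\langle\omega\rangle^{-3/4}$, which proves (i).

In case (ii), for each fixed $\omega$ the aliasing term of $v$ equals
$$k^\sigma\sum_j\Theta_j(\tau_j/k)e^{-i\omega\tau_j}\delta_{x_j}+o(k^\sigma)\quad\text{in }X,$$
by the definitions of $\Gamma$ and $\Theta_j$. Also $M_k(\omega)\to M(\omega)$. By dominated convergence, the remaining term is $k^\sigma\sum_j\Theta_j(\tau_j/k)\widehat{G\delta_j}+o(k^\sigma)$ in $L^2(-\pi/k,\pi/k;L^2)$.

Finally, $A^{-4/5}\delta_{x_j}\in L^2$ gives $\|\widehat{G\delta_j}\|\le C\langle\omega\rangle^{-6/5}$. So the aliasing term of $G\delta_j$ tends to zero in the same norm. $\square$

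The boundary terms in Theorem 3.1 are treated in the time domain.

**Lemma 3.3.** Let $v=(t-t_*)_+^lw$ with $0\le l\le3$ and $t_*\in T\mathbb Z$. Then $Lv$ is a layer with amplitude $A^{-l}w$. There is another such layer $\Lambda v$, independent of $k$, such that at all midpoints $t$ and for $\frac12\le\theta\le2$,
$$\|(G_kv-Gv)(t)\|\le Ck^2\|A^{-l}w\|,$$
$$\|(G_kv-Gv-k^2\Lambda v)(t)\|\le Ck^4|t-t_*|^{\theta-2}\|A^{\theta-l}w\|.$$

**Proof.** We work on one eigenspace, where $G$ and $G_k$ are convolutions with exponentially decaying kernels. We may take $t_*=0$ and $w=1$. The function $G^2v$ is of class $C^3$. On each half-line it is a cubic plus $\lambda^{-4-l}(c+c'\lambda|t|)e^{-\lambda|t|}$. This gives the claim on $Lv$.

Put
$$z=k\lambda,\qquad r=\frac{1-z/2}{1+z/2},\qquad\rho_n=\frac{r^{n-1}}{1+z/2}.$$
For $t>0$, the forward and backward schemes have polynomial solutions $\eta_\pm$. Their averages are
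$$\bar\eta_\pm=\eta_\pm+\frac{k^2}8\eta_\pm''=\sum_{i=0}^3(\mp1)^i\lambda^{-i-1}v^{(i)}\pm\frac{k^2}{12}\lambda^{-2}v'''.$$
For $n\ge0$, the forward solution is $Y^{-n}=0$, $Y^n=\eta_+(t_n)-r^n\eta_+(0)$. The backward solution is $W^n=\eta_-(t_n)$, $W^{-n}=r^n\eta_-(0)$. Since $G_kv=(\bar Y+\bar W)/(2\lambda)$, we find at $t=\pm t_{n-1/2}$, $n\ge1$,
$$G_kv=\mathbb 1_{t>0}\,(\lambda^{-2}v+\lambda^{-4}v'')+\lambda^{-2-l}(a_l^\pm+b_l^\pm z^2)\rho_n.\tag{3.9}$$
Here $a_l^\pm$ is as in (2.3), and the $b_l^\pm$ are absolute constants.

With $\xi=(n-\frac12)z=\lambda|t|$, we claim that
$$|\rho_n-e^{-\xi}|\le Cz^2\xi^{\theta-2},\qquad\Big|\rho_n-e^{-\xi}\Big(1+\frac{z^2}8-\frac{z^2\xi}{12}\Big)\Big|\le Cz^4\xi^{\theta-2}.\tag{3.10}$$
For $z\le1$ this follows by Taylor expansion of
$$\rho_n=(1-z^2/4)^{-1/2}\exp\Big(-\xi\,\frac2z\operatorname{artanh}\frac z2\Big).$$
For $z\ge1$ we have $|r|\le e^{-c/z}$. Since $\theta\ge\frac12$, this gives $|\rho_n|\le Cz^{-1}(z/n)^{2-\theta}\le Cz^2\xi^{\theta-2}$. The exponential terms satisfy the required bounds separately.

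Subtracting (2.3) from (3.9) and using (3.10) proves both estimates, with $\Lambda v=\lambda^{-l}\big(a_l^\pm(\frac18-\frac\xi{12})+b_l^\pm\big)e^{-\xi}$. $\square$

**Theorem 3.2.** There is $\ell\in\mathcal R$, independent of $k$, such that
$$\Big|\!\Big|\!\Big|P_k^0+K_ku-p-k^2\ell-k^\sigma\sum_j\Theta_j(\tau_j/k)K\delta_j\Big|\!\Big|\!\Big|_*=o(k^\sigma).\tag{3.11}$$
For $a\in\mathcal R$ and $v\in C([0,T];L^2(\Omega))$,
$$|||K_k(\chi a)-K(\chi a)|||\le Ck^{8/5},\qquad|||K_kv-Kv|||\to0.\tag{3.12}$$

**Proof.** Define $y^1,p^1\in\mathcal Y$ by
$$y^1_t+Ay^1=\tfrac1{12}y^0_{ttt},\quad y^1(0)=0,\qquad-p^1_t+Ap^1=y^1-\tfrac1{12}p^0_{ttt},\quad p^1(T)=0.$$
By Taylor's formula, $y^0+k^2y^1$ and $p^0+k^2p^1$ satisfy the scheme with zero control up to $O(k^4)$. Since $S_k$ is uniformly bounded,
$$P_k^0=p^0+k^2\big(p^1+\tfrac18p^0_{tt}\big)+O(k^4)\quad\text{in }|||\cdot|||.\tag{3.13}$$
The same argument gives $K_kv\to Kv$ for $v\in\mathcal Y$. The second part of (3.12) follows by density and (3.6).

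For $w=\chi a$ we write $w^\circ=e_0w(0)-e_0(\cdot-T)w(T)+v$. Lemma 3.3 applies to the splines. By (3.1), Lemma 3.2(i) applies to $v$. This proves the first part of (3.12).

Next we write
$$u^\circ=\sum_{l=0}^2\big(e_l\,\partial_t^lu(0)-e_l(\cdot-T)\,\partial_t^lu(T)\big)+v.$$
By (3.2), Lemma 3.2(ii) applies to $v$. We split the splines into truncated powers and apply Lemma 3.3, with $\theta=3/5$ at the knot $t_*=0$ and $\theta=2$ at all other knots. The required norms are finite by Lemma 2.4 and Theorem 3.1. On $(0,2T)$ the resulting remainder is at most $Ck^4t^{-7/5}$, and
$$|||k^4t^{-7/5}|||_*\le Ck^{\sigma+1/10}\qquad(d=2,3).$$

All layers that occur have amplitudes in $E$. Also $Lv$ differs from $L\psi$ by finitely many such layers. By (R2) and Lemma 2.4, the coefficient of $k^2$ lies in $\mathcal R$ after $\mathsf O$ is applied. Adding (3.13) gives (3.11). $\square$

### 3.1. Crank–Nicolson scheme and extrapolation

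**Theorem 3.3.** Let Assumptions 2.1 and 2.2 hold. There is a bounded function $q\in C([0,T];L^2(\Omega))$, independent of $k$, such that
$$\Big|\!\Big|\!\Big|P_k-p-k^2q-k^{2+d/2}\sum_{j=1}^J\Theta_j(\tau_j/k)\,g_j\Big|\!\Big|\!\Big|_*=o(k^{2+d/2}).\tag{3.14}$$
Moreover $|||P_{kh}-P_k|||\le Ch^2$, with no relation between $h$ and $k$.

**Proof.** Let $q$ solve $q=\ell+K(\chi q)$, which is possible by Lemma 2.2. By Lemma 2.1(iii), $q$ is bounded. Lemma 2.1(i) and (R1) then give $K(\chi q)\in\mathcal R$, so $q\in\mathcal R$.

Put $g=\sum_j\Theta_j(\tau_j/k)g_j$ and $\tilde p=p+k^2q+k^\sigma g$. We claim that
$$\sup_t\big\|\Phi(\tilde p)-u-k^2\chi q-k^\sigma\chi g\big\|_{L^1(\Omega)}=o(k^\sigma).\tag{3.15}$$
The function $\Phi(p+k^2q)-u-k^2\chi q$ is $O(k^2)$ and vanishes unless $\operatorname{dist}(p,\mathcal C)\le Ck^2$. By Lemma 2.3 its $L^1$ norm is $O(k^4|\log k|)$.

The function $\Phi(\tilde p)-\Phi(p+k^2q)-k^\sigma\chi g$ is bounded by $k^\sigma|g|/\alpha$. It vanishes outside
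$$\{\operatorname{dist}(p,\mathcal C)\le Ck^2\}\cup\{|g|>k^{2-\sigma}\}.$$
Since $g$ is bounded in $C([0,T];L^2)$, the measure of this set tends to zero uniformly in $t$. The Cauchy–Schwarz inequality gives (3.15).

Let $\rho=P_k^0+K_k\Phi(\tilde p)-\tilde p$. We insert (3.15) and use (3.6), (3.11), (3.12) and the equations for $q$ and $g_j$. Since $2+8/5>\sigma$, this gives $|||\rho|||_*=o(k^\sigma)$.

By (3.4), $(I+K_kD)(P_k-\tilde p)=\rho$ with $0\le D\le1/\alpha$. Hence
$$P_k-\tilde p=\rho-(I+K_kD)^{-1}K_kD\rho.$$
By Lemma 2.2 and (3.6), the last term is at most $Ck\sum_n\|\rho^n\|$ in $|||\cdot|||$. This proves (3.14).

For the spatial error, let $A_h$ be the discrete counterpart of $A$ and $\pi_h$ the $L^2$ projection onto $V_h$. For real $\omega$, put $w=(i\omega+A)^{-1}v$. Then $\|Aw\|\le\|v\|$, and $A_hR_h=\pi_hA$ gives
$$(i\omega+A_h)^{-1}\pi_hv-\pi_hw=A_h(i\omega+A_h)^{-1}(R_h-\pi_h)w.$$
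So the two resolvents differ by at most $Ch^2$, uniformly in $\omega$. The fully discrete forward map therefore satisfies $\|S_{kh}-S_k\|\le Ch^2$. Now
$$P_{kh}=S_{kh}^*\Big(S_{kh}\big(\Phi(P_{kh})+\bar f-Ay_0\big)+R_hy_0-\bar y_d\Big),$$
and $P_k$ satisfies this equation up to $O(h^2)$. Lemma 2.2 completes the proof. $\square$

Every midpoint of the grid with step $k$ is a midpoint of the grid with step $k/3$. At these points we define
$$\tilde P_{kh}=\frac{9P_{k/3,h}-P_{kh}}8,\qquad\tilde U_{kh}=\Phi(\tilde P_{kh}).$$
The control $\tilde U_{kh}$ satisfies the bounds.

**Theorem 3.4.** Under Assumptions 2.1 and 2.2,
$$|||u-\tilde U_{kh}|||_*+|||p-\tilde P_{kh}|||_*\le C(h^2+k^{2+d/2}),\tag{3.16}$$
$$|||u-\tilde U_{kh}|||+|||p-\tilde P_{kh}|||\le C(h^2+k^3).\tag{3.17}$$

**Proof.** Restriction to the coarse midpoints is bounded in both norms. The terms containing $q$ in (3.14) cancel, and the $\Theta_j$ are bounded. So the time error of the adjoint state is $O(k^\sigma)$ in $|||\cdot|||_*$, and hence $O(k^3)$ in $|||\cdot|||$. We add the spatial error and use the Lipschitz continuity of $\Phi$. $\square$

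To balance the two terms in (3.16), one needs about $h^{-2/3}$ time steps for $d=2$ and $h^{-4/7}$ for $d=3$. A second order scheme needs about $h^{-1}$.

### 3.2. Gauss methods

Let $\mathsf A=(a_{il})$, $b$, $c$ be the coefficients of the Gauss method with $s\ge3$ stages. The discrete state and adjoint state are now continuous piecewise polynomials of degree $s$ in time with values in $V_h$. They have the same initial and terminal values as before. They satisfy the Galerkin equations at the Gauss points $t_{n-1}+c_ik$, where the control is $\Phi$ of the adjoint state.

In this subsection $P_{kh}$, $P_k$ and all sampled functions are taken at these points. In (2.9) we read $\|v^n\|^2=\sum_ib_i\|v^{n,i}\|^2$.

We use the following classical facts [8]. The method is symmetric, has order $2s$ and stage order $s$, and satisfies $b_i>0$ and $b_ia_{il}+b_la_{li}=b_ib_l$. The eigenvalues of $\mathsf A$ have positive real parts. The stability function $R$ is the diagonal Padé approximant of the exponential.

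**Theorem 3.5.** Let Assumptions 2.1 and 2.2 hold and let $s\ge3$. Then Theorem 3.3 holds with $q=0$ and with $\beta_m=\sum_ib_i\cos(2\pi mc_i)$ in (2.4). In particular, $P_{kh}$ and $\Phi(P_{kh})$ satisfy (3.16) and (3.17) without extrapolation.

**Proof.** We verify the properties of the scheme that were used above.

*Symbols.* Let $\mathcal F_kv=k\sum_nv^ne^{-i\omega t_{n-1}}$, and give $\mathbb C^s$ the inner product with weights $b_i$. Then $\Pi=\mathbf 1b^T$ is an orthogonal projection. The map from stage derivatives to stage values has the symbol
$$\mathsf J=k\Big(\mathsf A+\frac\Pi{e^{i\omega k}-1}\Big)=k\big(\mathsf A-\tfrac12\Pi\big)-\frac{ik}2\cot\Big(\frac{\omega k}2\Big)\Pi.$$
It is skew-adjoint, and $|\mathsf J|\le C/|\omega|$. The forward scheme has the symbol $\mathsf S=(I+\lambda\mathsf J)^{-1}\mathsf J$, and the backward scheme has the symbol $\mathsf S^*$.

In an orthonormal eigenbasis of $\mathsf J$, the matrix $\mathsf S$ is diagonal with entries $(\lambda+i\tilde\omega)^{-1}$, where $c|\omega|\le|\tilde\omega|\le\infty$. With $M_k=\mathsf S^*\mathsf S$, this gives (3.5), (3.6) and $\|S_{kh}-S_k\|\le Ch^2$. Symmetry gives (3.4).

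*Lemma 3.2.* Put $\mathbf e(\xi)=(e^{i\xi c_l})_{l\le s}$. Formula (3.7) becomes
$$\mathcal F_kv=\sum_{m\in\mathbb Z}\hat v(\omega+2\pi m/k)\,\mathbf e(\omega k+2\pi m).$$
For $\mathbf e=\mathbf e(\omega k)$, the order conditions give $i\omega\mathsf J\mathbf e=\mathbf e+O(k^4\omega^4)$. We have
$$\mathsf S\mathbf e-(\lambda+i\omega)^{-1}\mathbf e=(\lambda+i\omega)^{-1}(I+\lambda\mathsf J)^{-1}(i\omega\mathsf J\mathbf e-\mathbf e),$$
and a similar identity holds for $\mathsf S^*$. Thus $|M_k\mathbf e-M\mathbf e|\le Ck^4\omega^4M$, which replaces (3.8). For fixed $\omega\ne0$ we have $M_k\to M\Pi$, and $\Pi\mathbf e(2\pi m)=\beta_m\mathbf 1$. Lemma 3.2 therefore holds without the term $k^2Lv$ and with the new $\beta_m$.

*Lemma 3.3.* Cubic solutions are reproduced exactly. So (3.9) holds with $b_l^\pm=0$ and
$$\rho_n=R(-z)^{n-1}(I+z\mathsf A)^{-1}\mathbf 1,$$
the stages being reversed for $t<0$. Put $\xi=(n-1+c_i)z$. For $z\le1$ we have $|\rho_{n,i}-e^{-\xi}|\le Cz^4e^{-c\xi}$. For $z\ge1$ we have $|R(-z)|\le e^{-c/z}$, and so $|\rho_n|\le Cz^{-1}e^{-cn/z}$ as before. Lemma 3.3 therefore holds with $\Lambda v=0$.

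*Smooth data.* Let $\tilde y$ be the primitive of the piecewise interpolant of $y_t^0$ at the Gauss points, with $\tilde y(0)=y_0$. Then $A(\tilde y-y^0)=O(k^4)$, so $\tilde y$ satisfies the scheme up to $O(k^4)$. The same argument applies to $p^0$, and (3.13) becomes $P_k^0=p^0+O(k^4)$.

The proofs of Theorems 3.2–3.4 now apply with $\ell=0$. $\square$

## 4. Sharpness and generic data

The term of order $k^{2+d/2}$ cannot in general be removed, either by further extrapolation or by more stages.

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and let $\tau_j/T$ be irrational for at least one $j$. Let $\tilde P_k$ be one of the following:

(a) the time-discrete adjoint state of a Gauss method with $s\ge3$ stages;

(b) a fixed Crank–Nicolson extrapolation $\sum_i\gamma_iP_{k/l_i}$, with finitely many distinct odd integers $l_i\ge1$ and nonzero weights such that $\sum_i\gamma_i=1$ and $\sum_i\gamma_il_i^{-2}=0$.

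Then
$$0<\limsup_{k\to0}\ k^{-2-d/2}\,|||u-\Phi(\tilde P_k)|||_*<\infty.$$

**Proof.** By Theorems 3.3 and 3.5,
$$\tilde P_k=p+k^\sigma\sum_jW_j(\tau_j/k)g_j+o(k^\sigma),$$
where $W_j=\Theta_j$ in case (a) and $W_j(\vartheta)=\sum_i\gamma_il_i^{-\sigma}\Theta_j(l_i\vartheta)$ in case (b). This gives the upper bound.

Each $W_j$ is continuous, $1$-periodic and not identically zero. In case (a), not all $\beta_m$ with $m\ge1$ vanish, since $\sum_ib_i\delta_{c_i}$ is not the Lebesgue measure. In case (b), the Fourier coefficient of index $\min_il_i$ is nonzero. For some $j$ the numbers $\tau_j/k=N\tau_j/T$ are dense modulo $1$. So along a subsequence $W_j(\tau_j/k)\to w_j$ for all $j$, and not all $w_j$ vanish. Put $g=\sum_jw_jg_j$.

We claim that $\chi g\ne0$. Otherwise (2.5) gives $g=\sum_jw_jK\delta_j$. For $t$ near $T$ we have $\chi=-1/\alpha$, so $g=0$ there, and
$$0=(-\partial_t+A)g=\sum_jw_je^{-(t-\tau_j)A}\delta_{x_j}.$$
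Let $\tau^*$ be the largest $\tau_j$ with $w_j\ne0$. The semigroup is injective on $X$, so we may cancel the factor $e^{-(t-\tau^*)A}$. This gives $\sum_{\tau_j=\tau^*}w_j\delta_{x_j}\in L^2(\Omega)$, which is impossible.

Along the subsequence, $\Phi(\tilde P_k)=\Phi(p+k^\sigma g)+o(k^\sigma)$. The proof of (3.15), with $q=0$, then shows that
$$k^{-\sigma}\,k\sum_n\|(\Phi(\tilde P_k)-u)^n\|_{L^1(\Omega)}\to\|\chi g\|_{L^1(Q)}>0,$$
where in case (a) the stages are summed with the weights $b_i$. The left side is at most $Ck^{-\sigma}|||u-\Phi(\tilde P_k)|||_*$. $\square$

We now drop Assumption 2.2 and show that it is generic. The proof is a Lipschitz form of the usual transversality argument.

**Theorem 4.2.** Fix $f$ and $y_0$ as in Assumption 2.1. The desired states for which Assumption 2.2 holds form an open and dense subset of $\mathcal Y$. For a residual set of them, all $\tau_j/T$ are irrational. For these desired states, the conclusion of Theorem 4.1 holds whenever $\Sigma\ne\emptyset$.

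**Proof.** For $c\in\mathcal C$ and $z=(x,t)$, put $F(z)=(p(z)-c,\nabla p(z))\in\mathbb R^{d+1}$. The critical points are the zeros of these two maps, and at a zero $\det F'=\pm p_t\det\nabla^2p$.

By Lemma 2.2, $u$ depends continuously on $y_d$ in $L^2(Q)$. Being uniformly bounded, it does so in every $L^r(Q)$, $r<\infty$. By Lemma 2.1(iii), the dependence is continuous for $p$ in $C(\bar Q)$ and for $F$ in $C^1_{loc}(\Omega\times[0,T])$. For a convergent sequence of desired states, points violating Assumption 2.2 therefore accumulate at a violating point of the limit. This proves openness.

Fix $z_0=(x_0,t_0)\in\Omega\times[0,T)$. Take $\zeta\in C_c^\infty(\Omega\times(-\infty,T))$ with $0\le\zeta\le1$ and $\zeta=1$ near $z_0$. For $\mu=(\mu_0,\mu')\in\mathbb R^{d+1}$ put
$$\psi_\mu=\zeta\,\big(\mu_0+\mu'\cdot(x-x_0)\big).$$
Adding $(\partial_t-A)\psi_\mu$ to $y_d$ adds $\psi_\mu$ to $p^0$. Let $u_\mu$ and $F_\mu$ belong to the new desired state.

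By Lemmas 2.2 and 2.1(iii), $K(u_\mu-u_{\tilde\mu})$ and its gradient are bounded near $z_0$ by $C\|\psi_{\mu-\tilde\mu}\|_{L^2(Q)}$. The constant depends neither on $y_d$ nor on $\zeta$. We choose the support of $\zeta$ small. Then there is a closed ball about $z_0$, independent of $y_d$, whose part $B$ in $\{t\ge0\}$ satisfies
$$|F_\mu(z)-F_{\tilde\mu}(z)-(\mu-\tilde\mu)|\le\tfrac12|\mu-\tilde\mu|\qquad(z\in B).$$

By the contraction principle, for each $z\in B$ there is a unique $\mu=\Psi(z)$ with $F_\mu(z)=0$. Moreover,
$$|\Psi(z)-\mu|\le2|F_\mu(z)|\qquad\text{for all }\mu.\tag{4.1}$$
Taking $\mu=0$ shows that $\Psi$ is bounded. Taking $\mu=\Psi(z')$ then shows that it is Lipschitz.

Rademacher's theorem and the area formula [4] give the following for almost every $\mu$. Each $z\in\Psi^{-1}(\mu)$ is an interior point of $B$, has $t/T$ irrational, and is a point where $\Psi'(z)$ exists and is invertible. For such $z$, (4.1) gives $|F_\mu(z')|\ge c_0|z'-z|$ near $z$ with some $c_0>0$, so $F_\mu'(z)$ is invertible.

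Hence, for each rational $\varrho$, the desired states for which $F$ has no degenerate zero in $B$, and no zero in $B$ with $t=\varrho T$, are dense. They also form an open set. Countably many sets $B$ cover $\Omega\times[0,T)$, so Baire's theorem gives density and the residual set. Finally, $\Sigma\ne\emptyset$ implies $J\ge1$. $\square$

## 5. Conclusion

For distributed control of the heat equation with bounds $u_a<0<u_b$ and generic smooth compatible data, the kinks of the control do not limit sampled time discretizations to order two. The limit for extrapolated Crank–Nicolson schemes, and for Gauss methods with at least three stages, is $2+d/2$ in the norm $|||\cdot|||_*$. It is set by the finitely many points where the active set changes its topology, and their contribution is given by (2.4) and (2.5). We have not treated a bound equal to zero, incompatible data, piecewise linear controls in space or nonlinear state equations, and we report no numerical experiments. For background on the optimality system (2.1), see [12].
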